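# A Short Proof of the Main Theorem of Multivariate Sparse Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selesnick and Farshchian built a non-separable sparse penalty from a univariate penalty $\phi$, a non-zero matrix $B$ and a parameter $0<\gamma\leqslant1$. They proved that, when $B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$, it keeps the least squares objective with matrix $A$ convex and lies above a non-negative separable penalty. Here $\phi$ is even, normalized and weakly convex, and on the positive half-line it is concave and non-decreasing with a convex derivative. This note gives a short, self-contained proof of their theorem. The two functions to be compared are written as averages of maxima over cubes, and one substitution of the maximizing variable gives the lower bound. The original interpolation inequality and rescaling arguments are not needed, and the original scale-mixture hypothesis is dropped.**

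***Index Terms*—sparse regularization, non-separable penalty, convex function, Huber function, duality**

## I. Introduction

Sparse approximate solutions of $y=Ax$ are commonly computed by minimizing an objective function

$$F(x)=\frac12\|y-Ax\|_2^2+\lambda\,\psi(x),\qquad\lambda>0.\tag{1}$$

Taking $\psi$ to be the $\ell_1$ norm makes $F$ convex, but biases large components toward zero. Non-convex penalties reduce this bias, usually at the cost of the convexity of $F$.

Multivariate sparse regularization (MUSR), due to Selesnick and Farshchian [11], uses a penalty that is non-convex and non-separable. It is obtained by subtracting a smooth convex function of $Bx$ from $\|x\|_1$. Their main result [11, Theorem 2] applies when the underlying univariate penalty satisfies Property 1 below and a scale-mixture condition, $B\neq0$, $B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$, and the non-convexity parameter $\gamma$ lies in $(0,1]$. It states that $F$ is convex and that $\psi$ dominates an explicit separable penalty.

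The second assertion takes most of the work. In [11], the Huber function is represented as a Moreau envelope, and this gives an interpolation inequality. The inequality is then extended to scale mixtures. Finally, two rescaling arguments take it from $\gamma=1$ to general $\gamma$ and from $\|B\|_2$ to $\|A\|_2$.

In this note, the two sides of the lower bound are compared directly. Each is expressed through the same integral of maxima over cubes. If $u$ is feasible on one side, then $B^{\mathsf T}u/\|B\|_1$ is feasible on the other and does at least as well. The complete proof consists of one scalar identity (Lemma 1) and the few lines following Theorem 1, which is the main result. No result of [11] is assumed.

### A. Related work

Non-convex penalties that keep the objective convex go back to Blake and Zisserman [3] and Nikolova [7]. Later non-separable constructions include the generalized minimax-concave (GMC) penalty [10] and its extensions [1], [2]. General convexity conditions for such models are given in [12]. A short proof of a separable lower bound is known for the GMC penalty [10, Proposition 10], but that penalty differs from the one considered here. For the MUSR lower bound, we know of no earlier proof other than the original.

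The closest work is [11] itself, from which we retain two ideas: averaging over Huber functions, and proving convexity by adding and subtracting a quadratic. The representation of an even convex function with concave derivative as a mixture of Huber functions, with respect to a general measure, is in Pinelis [9, Proposition 1.2]. The expression of the Huber function as a maximum is standard in smoothing methods [6]. Lemma 1 combines these two known facts and is proved here for completeness.

The lower bound is also related to interpolation in Orlicz spaces. Integrating a one-parameter family of elementary inequalities is a method used there by Peetre [8] and by Lorentz and Shimogaki [5]; see [4] for an account. No interpolation theorem is used below.

### B. Notation

Component $i$ of a vector $z$ is written $z_i$ or $[z]_i$, and $\|z\|_\infty=\max_i|z_i|$. For a matrix $B$, the norm $\|B\|_1$ is the largest $\ell_1$ norm of a column, and $\|B\|_2=\|B^{\mathsf T}\|_2$ is the largest singular value. The relation $P\preccurlyeq Q$ means that $Q-P$ is positive semidefinite. We set $\mathbb R_+=[0,\infty)$; derivatives at its endpoint are one-sided.

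## II. Univariate Penalties

The following assumptions are made on the univariate penalty.

**Property 1.** *The function $\phi\colon\mathbb R\to\mathbb R$ is even and continuous, $\phi(0)=0$, and:*

1) *on $\mathbb R_+$, $\phi$ is continuously differentiable, non-decreasing and concave, with $\phi'(0^+)=1$;*
2) *the derivative $\phi'$ is convex on $\mathbb R_+$;*
3) *the function $t^2/2+\phi(t)$ is convex.*

These are conditions 1–7 of [11, Property 1]. The two further conditions listed there will not be needed. As in [11], put

$$s(t)=|t|-\phi(t).\tag{2}$$

**Lemma 1.** *Let $\phi$ satisfy Property 1. There is a finite non-negative measure $\mu$ on $(0,\infty)$ such that, for all $t\in\mathbb R$,*

$$s(t)=\int\max_{|u|\leqslant a}\Big\{ut-\frac{u^2}{2}\Big\}\,\mathrm d\mu(a).\tag{3}$$

*Proof.* Both sides are even, so let $t\geqslant0$. By Property 1, $s'=1-\phi'$ is concave and non-decreasing on $\mathbb R_+$, with $0\leqslant s'(t)\leqslant\min\{t,1\}$. Its right derivative $g$ is therefore right-continuous and non-increasing, and

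$$0\leqslant g(t)\leqslant s'(t)/t\leqslant\min\{1,1/t\},\qquad t>0.$$

Hence $g(t)=\mu((t,\infty))$ for a finite non-negative measure $\mu$. Integrating twice and using Tonelli's theorem gives

$$s'(t)=\int\min\{t,a\}\,\mathrm d\mu(a),\qquad s(t)=\int\!\!\int_0^t\min\{r,a\}\,\mathrm dr\,\mathrm d\mu(a).\tag{4}$$

The inner integral is $t^2/2$ for $t\leqslant a$ and $at-a^2/2$ for $t\geqslant a$. This equals the maximum in (3), which is attained at $u=\min\{t,a\}$. □

## III. Sparse Regularization

### A. Scaled sums

**Definition 1.** *For $\kappa>0$ and a real vector $z$ of any length, let*

$$S_\kappa(z)=\frac1\kappa\sum_i s(\kappa z_i).\tag{5}$$

Apply (3) with $t=\kappa z_i$, divide by $\kappa$, and sum over $i$. Since the coordinates are maximized independently,

$$S_\kappa(z)=\int\max_{\|u\|_\infty\leqslant a}\Big\{u^{\mathsf T}z-\frac{\|u\|_2^2}{2\kappa}\Big\}\,\mathrm d\mu(a).\tag{6}$$

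The measure $\mu$ depends neither on $\kappa$ nor on the length of $z$.

### B. The non-separable penalty

Theorem 1 is [11, Theorem 2] without the scale-mixture hypothesis. Inequality (8) is the condition called *well formed* in [11, Property 2].

**Theorem 1.** *Let $\phi$ satisfy Property 1 and let $s$ be given by (2). Let $y\in\mathbb R^M$, $A\in\mathbb R^{M\times N}$, $\lambda>0$ and $0<\gamma\leqslant1$. Suppose $B\in\mathbb R^{L\times N}$ is non-zero and $B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$. Define*

$$\psi(x)=\|x\|_1-\frac{\lambda}{\gamma\|B\|_1^2}\sum_{i=1}^L s\Big(\frac{\gamma\|B\|_1}{\lambda}[Bx]_i\Big).\tag{7}$$

*Then $F$ in (1) is convex, and for all $x\in\mathbb R^N$,*

$$\psi(x)\geqslant\frac{\lambda}{\|A\|_2^2}\sum_{n=1}^N\phi\Big(\frac{\|A\|_2^2}{\lambda}x_n\Big).\tag{8}$$

*Proof.* Set

$$C=\frac{B}{\|B\|_1},\qquad\kappa=\frac{\gamma\|B\|_1^2}{\lambda},\qquad\eta=\frac{\|A\|_2^2}{\lambda}.$$

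Then $\psi(x)=\|x\|_1-S_\kappa(Cx)$, and the hypotheses give

$$\lambda\kappa\,C^{\mathsf T}C=\gamma B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A\preccurlyeq\lambda\eta I.\tag{9}$$

In particular, $\eta\geqslant\kappa\|C\|_2^2>0$. The right side of (8) is $\|x\|_1-S_\eta(x)$.

*Lower bound.* Let $\|u\|_\infty\leqslant a$ and put $v=C^{\mathsf T}u$. Every column of $C$ has $\ell_1$ norm at most one, so $\|v\|_\infty\leqslant a$. Also $\kappa\|v\|_2^2\leqslant\eta\|u\|_2^2$, so

$$u^{\mathsf T}Cx-\frac{\|u\|_2^2}{2\kappa}\;\leqslant\;v^{\mathsf T}x-\frac{\|v\|_2^2}{2\eta}.\tag{10}$$

Thus, for every $a$, the maximum in (6) for $S_\kappa(Cx)$ is at most the maximum for $S_\eta(x)$. Integrating gives $S_\kappa(Cx)\leqslant S_\eta(x)$, which is (8).

*Convexity.* Let $q(t)=t^2/2-s(t)$. On $\mathbb R_+$, the derivative $q'(t)=t+\phi'(t)-1$ starts at zero and is non-decreasing. Since $q$ is even, it is convex on $\mathbb R$. Now

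$$F(x)=\lambda\|x\|_1+\frac12\Big(\|y-Ax\|_2^2-\gamma\|Bx\|_2^2\Big)+\frac\lambda\kappa\sum_i q\big(\kappa[Cx]_i\big).\tag{11}$$

The middle term is convex by (9), and the other two terms are convex as well. □

### C. Comparison with the original proof

Inequality (10) is the conjugate counterpart of the comparison of Moreau envelopes in [11, Lemma 2], and it rests on the same two matrix norms. The saving comes from keeping the scales $\kappa$ and $\eta$ free in (6). Both sides of the desired bound then have the same form, and the conditions on $\gamma$, $B$ and $A$ enter only through (9). Formula (6) and the substitution $v=C^{\mathsf T}u$ replace Propositions 2 and 4, Lemmas 2 and 3, Theorem 1, and the reductions (64)–(68) of [11].

The interpolation inequality [11, Theorem 1] is now a consequence instead of an intermediate step. Taking $A=B$, $\gamma=1$ and $\lambda=\|B\|_1$ in (8) gives

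$$\sum_i s([Bx]_i)\leqslant\frac{\|B\|_1^2}{\|B\|_2^2}\sum_n s\Big(\frac{\|B\|_2^2}{\|B\|_1}x_n\Big).$$

### D. Additional properties

The remainder of this section is not needed for Theorem 1. We first identify the best constant in (8).

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that $\phi$ is not the absolute value function, and let $\rho>0$. Then (8) holds for all $x$ with $\rho$ in place of $\|A\|_2^2$ if and only if $\rho\geqslant\gamma\|B\|_2^2$.*

*Proof.* Put $\eta=\rho/\lambda$. The stated condition is $\eta\geqslant\kappa\|C\|_2^2$, which is all that (10) requires.

Conversely, $s$ is not identically zero, so the total mass $m$ of $\mu$ is positive. By (4), $s'(t)/t\to m$ as $t\to0^+$, and hence $s(t)/t^2\to m/2$. Divide $S_\kappa(\varepsilon Cx)\leqslant S_\eta(\varepsilon x)$ by $\varepsilon^2$ and let $\varepsilon\to0$. This gives $\kappa\|Cx\|_2^2\leqslant\eta\|x\|_2^2$ for all $x$. □

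The convexity of $\phi'$ is used only in Lemma 1, but it cannot be omitted. Let $\phi$ be even with $\phi(0)=0$, and let $\phi'(t)$ equal $1$ on $[0,1]$, $2-t$ on $[1,2]$, and $0$ for $t\geqslant2$. Every part of Property 1 holds except item 2. Take $A=B=(2,1)^{\mathsf T}$, $\lambda=\gamma=1$ and $x=1/5$. The right side of (8) is $1/5$, whereas

$$\psi(1/5)=\frac15-\frac{s(6/5)+s(3/5)}{9}=\frac15-\frac1{450}.$$

### E. Complex matrices

Theorem 1 also holds over $\mathbb C^N$, with conjugate transposes in place of transposes and with $\phi$ and $s$ applied to moduli. Formula (6) remains valid with complex $u$ and with $\operatorname{Re}(u^{\mathsf H}z)$ in place of $u^{\mathsf T}z$. The substitution becomes $v=C^{\mathsf H}u$. In (11), the function $t\mapsto q(|t|)$ is convex on $\mathbb C$ because $q$ is convex and non-decreasing on $\mathbb R_+$.

## IV. Conclusion

For penalties satisfying Property 1, non-zero $B$ with $B^{\mathsf T}B\preccurlyeq A^{\mathsf T}A$, and $0<\gamma\leqslant1$, both conclusions of the MUSR theorem have short elementary proofs. Convexity follows from the decomposition (11), and the lower bound follows from one substitution in (6). The substitution also explains the normalization in (7): $\|B\|_1$ is the smallest factor by which $B^{\mathsf T}$ can be divided so as to map the unit cube into the unit cube.
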